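# On the priors induced by naive Bayes models with binary features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a prior on the network parameters of a naive Bayes model with binary features induces a bounded prior on the observable distributions. Consider $n\ge2$ features, $k\ge2$ hidden classes, a symmetric Dirichlet($\alpha$) prior on the class probabilities, and a uniform prior on the other parameters. We prove that the induced density is locally bounded if and only if $k>2^{n-1}$ and $\alpha(k-1)>2^n-n-1$. The same two inequalities are necessary and sufficient for BIC to be a valid expansion of the marginal likelihood at every distribution in the model. The main step is a bound on the dimension of families of degenerate multilinear forms over a ring of truncated power series.

## 1 Introduction

A DAG model with a hidden variable has two descriptions. Priors are specified on its network parameters, while the data depend only on the joint distribution of the observable variables. The map from the first description to the second carries the prior to a measure on the observable distributions, which we call the *induced prior*. The marginal likelihood depends on the prior only through this measure.

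Schwarz (1978) and Haughton (1988) justified the Bayesian Information Criterion (BIC) under two main assumptions. The model should be a smooth manifold, and the induced prior should have a density that is locally bounded and bounded away from zero. Geiger, Heckerman, King and Meek (1999, 2001) showed that many naive Bayes models violate the first assumption. They also remarked, in the last sentence of their 1999 discussion, that the second usually fails too, even when the prior on the network parameters is bounded above and below.

We ask exactly when the induced prior is bounded, and we answer this question for naive Bayes models with $n\ge2$ binary features and $k\ge2$ classes. For priors bounded above and below, it is bounded if and only if $k\ge 2^n-n+1$. For priors that behave like a symmetric Dirichlet($\alpha$) distribution in the class probabilities, it is bounded if and only if

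$$k>2^{n-1}\qquad\text{and}\qquad \alpha(k-1)>2^n-n-1. \tag{1}$$

BIC is valid throughout the model in exactly the same cases. Smoothness of the model is not enough. With $k=2^{n-1}$ classes the model is already the whole open simplex (cf. Montúfar, 2013), yet BIC fails somewhere for every prior with a positive continuous density.

The closest earlier work studies the marginal likelihood at particular true distributions by resolution of singularities (Watanabe, 2009). Rusakov and Geiger (2005) found the expansion for two classes and showed that it can differ from BIC. For more classes, Yamazaki and Kaji (2013) gave upper bounds on the penalty, which are exact for one surplus class. Drton and Plummer (2017) use bounds of this kind for model selection. These bounds come from emptying a surplus class or merging it with another, the two mechanisms studied by Rousseau and Mengersen (2011). They can show that BIC fails, but not that it holds. For large $\alpha$ they detect no failure beyond about $2^{n+1}/n$ classes. The first inequality in (1) comes from a third mechanism, in which the classes remain distinct but agree on a single feature.

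A mixture is a sum of random terms, so our question also concerns smoothing by convolution. Aizenbud and Avni (2016) related bounded pushforward densities to rational singularities. Glazer and Hendel (2019) and Glazer, Hendel and Sodin (2022) give general results on how many convolutions suffice. Exact thresholds are harder to obtain, as Tarry's problem illustrates (Basu et al., 2021). To our knowledge, the threshold for naive Bayes models has not been determined before.

## 2 Background

This section fixes notation and states the results we quote. We write $f\lesssim g$ when $f\le Cg$ for a constant $C$, and $f\asymp g$ when the inequality holds in both directions. The ball of radius $\epsilon$ about $p$ is $B_\epsilon(p)$.

### 2.1 Naive Bayes models and induced priors

Put
$$h=2^{n-1},\qquad \nu=2^n-n-1 .$$
The network parameters are class probabilities $t_1,\dots,t_k>0$ with sum 1 and conditional probabilities $0<a_{ic}<1$. They define the distribution
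$$p=\sum_{c=1}^k t_c\bigotimes_{i=1}^n(a_{ic},1-a_{ic}). \tag{2}$$
The image $M$ of this map lies in the open simplex $\Delta$ of dimension $2h-1$. Let $d=\dim M$.

For a tuple $y$ of $n-1$ vectors of length two, $\bar y$ denotes their tensor product, a vector of length $h$. Let $y_c$ be the tuple $(a_{ic},1-a_{ic})_{i\ge2}$, and let $Y$ be the $h\times k$ matrix with columns $\bar y_c$. The two slices of $p$ along the first feature are
$$p_0=\sum_c t_ca_{1c}\bar y_c,\qquad p_1=\sum_c t_c(1-a_{1c})\bar y_c, \tag{3}$$
and the marginal distribution of the other features is $Yt$.

A prior has *order* $\alpha>0$ if its density is $\varphi(t,a)\prod_c t_c^{\alpha-1}$, where $\varphi$ is bounded, and is bounded away from zero whenever $a$ is confined to a compact subset of $(0,1)^{nk}$. A prior bounded above and below has order 1. A symmetric Dirichlet($\alpha$) prior on $t$, with independent Beta priors having hyperparameters at least 1 on the $a_{ic}$, has order $\alpha$.

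The *induced prior* $\mu$ is the image of the prior under (2). It is *locally bounded* if every point of $M$ has a neighborhood on which $\mu$ has a bounded density with respect to $d$-dimensional volume on $M$. This property is the same in the natural parameters of the multinomial family, since they are related to $p$ by a diffeomorphism.

We say that *BIC is valid at* $p\in M$ if, for $N$ independent cases drawn from $p$,
$$\log P(\mathit{Data}\mid M)=\sup_{p'\in M}\log P(\mathit{Data}\mid p')-\frac d2\log N+O_p(1).$$

### 2.2 Dimension, volume and resolution

Catalisano, Geramita and Gimigliano (2011) proved that
$$d=\min\{k(n+1)-1,\;2^n-1\}, \tag{4}$$
except that $d=13$ when $(n,k)=(4,3)$. Since $M$ is semialgebraic, the $d$-dimensional volume of $M\cap B_\epsilon(p)$ is $O(\epsilon^d)$ (Yomdin and Comte, 2004).

Let $\mathcal X$ be a Zariski open subset of an affine space, defined over $\mathbb R$. Let $\mathfrak a_1,\dots,\mathfrak a_s$ be nonzero ideals with given real generators, and let $|\mathfrak a_j|^2$ be the sum of the squares of the generators of $\mathfrak a_j$. A log resolution of these ideals, defined over $\mathbb R$ (Hironaka, 1964), provides finitely many complex prime divisors $E$. Each comes with orders of vanishing $\operatorname{ord}_E\mathfrak a_j$ and an integer $A_E\ge1$, which is one plus the order of the Jacobian along $E$. We use two facts.

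**(R1)** If $A_E+\sum_j\beta_j\operatorname{ord}_E\mathfrak a_j>0$ for every $E$, then $\prod_j|\mathfrak a_j|^{\beta_j}$ is integrable on compact subsets of $\mathcal X(\mathbb R)$. This holds because the integrand becomes locally monomial on the resolution (e.g., Watanabe, 2009).

**(R2)** For each $E$, the set of arcs in $\mathcal X(\mathbb C[[z]])$ along which every $\mathfrak a_j$ has order $\operatorname{ord}_E\mathfrak a_j$ has codimension at most $A_E$ (Ein, Lazarsfeld and Mustață, 2004). Codimension is measured after truncation modulo a high power of $z$.

The method of controlling singularities by counting truncated arcs is due to Mustață (2001).

## 3 With too few classes the induced prior is not bounded

Our main result is the following theorem. We prove necessity in this section and sufficiency in the next.

**Theorem 1** *Consider a naive Bayes model with $n\ge2$ binary features, $k\ge2$ classes and a prior of order $\alpha>0$. The following are equivalent.*

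1. *The inequalities (1) hold.*
2. *$M=\Delta$, and $\mu$ has a density that is bounded on $\Delta$ and bounded away from zero on compact subsets.*
3. *The induced prior is locally bounded.*
4. *BIC is valid at every $p\in M$.*

We repeatedly use the fact that a submersion carries Lebesgue measure near a point to a measure whose density is bounded below near the image of that point.

**Lemma 2** *If $n\ge1$ and $k\ge2^{n-1}$, then every $p\in\Delta$ has a preimage at which (2) is a submersion.*

**Proof:** Let $k=h$. Choose $\bar y_1,\dots,\bar y_h$ so close to the $h$ point masses that $Y$ is invertible and both $Y^{-1}p_0$ and $Y^{-1}p_1$ are positive. With $Y$ fixed, (3) can be solved smoothly for $t$ and the $a_{1c}$ near $p$. For larger $k$, repeatedly split a class into two identical halves. This does not lower the rank of the Jacobian. □

**Theorem 3** *In the setting of Theorem 1, if (1) fails, then there is a $p\in M$ such that $\mu(B_\epsilon(p))/\epsilon^d\to\infty$ as $\epsilon\to0$.*

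**Proof:** There are four cases. The first and last use the familiar merging and emptying of classes (Yamazaki and Kaji, 2013).

*Case 1: $d<2h-1$.* Let $p$ be uniform. The quantities $\sum_ct_c\prod_{i\in I}(a_{ic}-\frac12)$, for nonempty sets $I$ of features, are affine coordinates centered at $p$. Keep $t$ near $(1/k,\dots,1/k)$ and take $|a_{ic}-\frac12|\le\sqrt\epsilon$ for $c\ge2$. Choose the $a_{i1}$ so that the coordinates with $|I|=1$ are at most $\epsilon$ in absolute value. Then all coordinates are $O(\epsilon)$, so
$$\mu(B_\epsilon(p))\gtrsim\epsilon^{n+n(k-1)/2}.$$
By (4), this exponent is less than $d$. In the exceptional case it is $8<13$.

*Case 2: $d=2h-1$ and $k<h$.* The marginal map $(t,y)\mapsto Yt$ has a full-dimensional image, so it is a submersion at some point. Let $q$ be its value there, and let $p=(\frac12,\frac12)\otimes q$. Writing $a_{1c}=\frac12+w_c$, the slices (3) are
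$$\tfrac12Yt\pm Y\operatorname{diag}(t)\,w. \tag{5}$$
Taking $|Yt-q|\le\epsilon$ and $|w|\le\epsilon$ gives $\mu(B_\epsilon(p))\gtrsim\epsilon^{h-1+k}$, and $h-1+k<d$.

*Case 3: $k=h$.* Here $d=2h-1$ by Lemma 2. Since $h-1\ge2^{n-2}$, that lemma also applies to $n-1$ features and $h-1$ classes. Split one of these classes into identical halves. We obtain a point $\theta_0$ at which $(t,y)\mapsto Yt$ is a submersion and which is fixed by the exchange of two classes. Define $q$ and $p$ as in Case 2. Let $U$ be a small convex coordinate neighborhood of $\theta_0$ in the manifold $\{Yt=q\}$.

We claim that $\int_U|\det Y|^{-1}=\infty$. This is clear if $\det Y$ vanishes identically near $\theta_0$ in $U$. Otherwise $\det Y$ takes both signs on $U$, because the exchange reverses its sign. It then has a zero on each segment in an open family of parallel segments. The reciprocal of a Lipschitz function with a zero is not integrable on a segment, so the claim follows from Fubini's theorem.

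Let $\sigma_j$ be the singular values of $Y\operatorname{diag}(t)$. The set of $w$ with $|w|\le\frac14$ and $|Y\operatorname{diag}(t)w|\le\epsilon$ has volume at least a constant times
$$\prod_{j=1}^h\frac{\epsilon}{\sigma_j+\epsilon}\gtrsim\frac{\epsilon^h}{|\det Y|+\epsilon}.$$
Integrating over an $\epsilon$-thickening of $U$ and using (5), we get
$$\mu(B_{C\epsilon}(p))\gtrsim\epsilon^{2h-1}\int_U\frac1{|\det Y|+\epsilon}.$$
The integral tends to infinity by monotone convergence.

*Case 4: $k>h$ and $\alpha(k-1)\le\nu$.* Let $p$ be uniform. Write the mixture as $(1-s)x+sp'$, where $x$ is the distribution of class 1 and $p'$ is a mixture of the other $k-1$ classes. By Lemma 2 we can keep the parameters of $p'$ near a submersive preimage of $p$. The prior then gives $s\le\frac12$ a weight of at least a constant times $s^{\alpha(k-1)-1}ds$.

Fix a small $\delta>0$, and take $s\ge\epsilon/\delta$ and $|a_{i1}-\frac12|\le\delta s$ for all $i$. The mixture lies in $B_\epsilon(p)$ when $p'$ lies in a certain ball of radius $\epsilon/s$, and this ball is within $O(\delta)$ of $p$. Hence
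$$\mu(B_\epsilon(p))\gtrsim\int_{\epsilon/\delta}^{1/2}s^{\alpha(k-1)-1}s^n(\epsilon/s)^{2h-1}ds=\epsilon^{d}\int_{\epsilon/\delta}^{1/2}s^{\alpha(k-1)-\nu-1}ds .$$
The last integral tends to infinity. □

Cases 1–3 use only a compact part of the open parameter space. Thus for $k\le2^{n-1}$ the conclusion holds for every prior with a positive continuous density.

## 4 With enough classes the induced prior is bounded

We reduce the upper bound to an algebraic statement. For $m\ge1$ let $R=\mathbb C[z]/(z^m)$. We regard $R^a$ as a complex vector space, and all dimensions of its subsets are complex dimensions. A vector over $R$ is *primitive* if it is nonzero modulo $z$. Let $V$ be the set of primitive vectors in $R^2$, and let $\mathcal Y=V^{n-1}$.

**Lemma 4** *Let $n\ge2$ and assume (1). Let $e\ge1$ and $o_1,\dots,o_k\ge0$ be integers. Let $W$ be the set of $(y_0,\dots,y_k)\in\mathcal Y^{k+1}$ such that the module*
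$$\Lambda=\sum_{c=1}^kz^{o_c}R\,\bar y_c$$
*has codimension $e$ in $R^h$ and contains $\bar y_0$. Then $\operatorname{codim}W>2e-\alpha\sum_co_c$.*

This lemma is proved in Section 5.

**Theorem 5** *In the setting of Theorem 1, if (1) holds, then $\mu$ has a bounded density on $\Delta$.*

**Proof:** *Step 1: comparison with a Gaussian mixture.* Let $p$ have law $\mu$, and let $s$ be independent and uniform on $[1,2]$. By polar coordinates, it suffices to show that $sp$ has a bounded density in $\mathbb R^{2h}$. This tensor always lies in the open set $\Omega$ of tensors having an entry of absolute value greater than $2^{-n-1}$.

The variables $s_c=st_c$ and $a_{ic}$ have joint density $\lesssim\prod s_c^{\alpha-1}$. Normalize each vector $(a_{ic},1-a_{ic})$ to a unit vector $\omega_{ic}$. Then
$$sp=\sum_c\rho_c\,\omega_{1c}\otimes\dots\otimes\omega_{nc},$$
where $\rho_c\le2$. The joint density of the $\rho_c$ and the angles of the $\omega_{ic}$ is $\lesssim\prod\rho_c^{\alpha-1}$.

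Let $\tau$ have density $\alpha\tau^{\alpha-1}$ on $(0,1)$, and let $g$ be an independent standard normal vector in $\mathbb R^2$. The direction of $\tau g$ is uniform and independent of its length. For $\rho\le2$, the density of the length is
$$\int_0^1\alpha\tau^{\alpha-1}\frac{\rho}{\tau^2}e^{-\rho^2/2\tau^2}d\tau\gtrsim\rho^{\alpha-1},$$
as one sees from the range $\rho/4\le\tau\le\rho/2$. So the law of $sp$ is at most a constant times the law of
$$X=\sum_{c=1}^k\tau_c\,g_c\otimes\bar y_c .$$
Here all variables are independent, and $y_c$ is now a tuple of uniformly distributed unit vectors. The law of $X$ is invariant under permutations of the features and under orthogonal transformations of each feature. It remains to bound its density on $\Omega$.

*Step 2: the worst point has rank one.* Add independent $N(0,\epsilon^2)$ noise to every entry of $X$, and let $f_\epsilon$ be the resulting continuous density. Given the $\tau_c$ and $y_c$, the two slices are independent centered normal vectors with covariance
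$$\Sigma_\epsilon=\epsilon^2I+\sum_c\tau_c^2\,\bar y_c\bar y_c^{\,T}.$$
Therefore
$$f_\epsilon(P)=(2\pi)^{-h}\,\mathbb E\Big[(\det\Sigma_\epsilon)^{-1}\exp\big(-\tfrac12P_0^T\Sigma_\epsilon^{-1}P_0-\tfrac12P_1^T\Sigma_\epsilon^{-1}P_1\big)\Big].$$
Replacing either slice by zero does not decrease $f_\epsilon$, in the spirit of the inequality of Anderson (1955). By symmetry this holds for slices along every feature. We may therefore replace all entries of $P$ but the largest by zero, and then rotate each feature at random.

Let $y_0$ be one more independent tuple of uniform unit vectors. For any fixed $L>0$ and $\kappa>0$ we have $e^{-\kappa x}\lesssim(1+x)^{-L}$ on $x\ge0$. It follows that
$$\sup_\Omega f_\epsilon\lesssim\mathbb E\,G(\epsilon),\qquad G(\epsilon)=(\det\Sigma_\epsilon)^{-1}\big(1+\bar y_0^{\,T}\Sigma_\epsilon^{-1}\bar y_0\big)^{-L}.$$
By weak convergence, it is enough to prove $\liminf_{\epsilon\to0}\mathbb E\,G(\epsilon)<\infty$ for some $L$.

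*Step 3: reduction to one integral.* Let $\lambda$ be the least eigenvalue of $\Sigma_0$. Since $k\ge h$, we have $0<\lambda\le k$ almost surely. It suffices to show that
$$J=\mathbb E\int_{\sqrt\lambda}^{2\sqrt k}G(\epsilon)\frac{d\epsilon}\epsilon<\infty .$$
Indeed, for $\epsilon\le2\sqrt\lambda$ we have $\Sigma_0\le\Sigma_\epsilon\le5\Sigma_0$, and so $G(\epsilon)\asymp G(0)$. This gives $\mathbb E\,G(0)\lesssim J$, and then
$$\mathbb E\,G(\epsilon)\lesssim J+\mathbb E\big[G(\epsilon)1\{\epsilon>\sqrt\lambda\}\big].$$
If $J$ is finite, the last term is integrable against $d\epsilon/\epsilon$ near zero, so its lower limit is zero.

Let $\mathfrak a$ be the ideal generated by the maximal minors of the matrix
$$[\,\epsilon I\mid\tau_1\bar y_1\mid\dots\mid\tau_k\bar y_k\,]. \tag{6}$$
Let $\mathfrak b\supseteq\mathfrak a$ be defined in the same way after appending the column $\bar y_0$. By the Cauchy–Binet formula,
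$$|\mathfrak a|^2=\det\Sigma_\epsilon,\qquad|\mathfrak b|^2=(1+\bar y_0^{\,T}\Sigma_\epsilon^{-1}\bar y_0)\det\Sigma_\epsilon .$$
On the range of integration in $J$, one eigenvalue of $\Sigma_\epsilon$ is at most $2\epsilon^2$ and the others are bounded. Thus $|\mathfrak a|\lesssim\epsilon$ there, and for every $\delta>0$,
$$J\lesssim\int\epsilon^{2\delta-1}\prod_c\tau_c^{\alpha-1}\;|\mathfrak a|^{2L-2-2\delta}\,|\mathfrak b|^{-2L}\,d\epsilon\,d\tau\,dy. \tag{7}$$
We may let each unit vector range over the annulus $1\le|\omega|\le2$, since this changes $|\mathfrak a|$ and $|\mathfrak b|$ by bounded factors. The integral is then over a compact set of real points of
$$\mathcal X=\mathbb A^{k+1}\times(\mathbb A^2\setminus0)^{(n-1)(k+1)}.$$

*Step 4: convergence.* Take a log resolution of $(\epsilon),(\tau_1),\dots,(\tau_k),\mathfrak a,\mathfrak b$. Let their orders along a divisor $E$ be $m,o_1,\dots,o_k,e,e'$, so that $e\ge e'$. Put $K_E=A_E-m-\sum o_c$, which is nonnegative by (R2). By (R1), the integral (7) converges if for every $E$,
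$$K_E+\alpha\sum_co_c-2e+2\delta(m-e)+2L(e-e')>0. \tag{8}$$

If $e=0$, the left side equals $K_E+\alpha\sum o_c+2\delta m$. This is positive because $A_E\ge1$.

Suppose $e=e'\ge1$. Then $m\ge1$, since $\epsilon^h\in\mathfrak a$. Along an arc, the order of $\mathfrak a$ is the codimension in $\mathbb C[[z]]^h$ of the column module of (6). The order of $\mathfrak b$ equals it exactly when this module contains $\bar y_0$. The module contains $z^m\mathbb C[[z]]^h$, so both conditions can be read modulo $z^m$. The set of arcs in (R2) therefore has codimension $m+\sum o_c+\operatorname{codim}W$, with $W$ as in Lemma 4. Hence
$$K_E\ge\operatorname{codim}W>2e-\alpha\sum_co_c,$$
and (8) holds for small $\delta$.

There are finitely many divisors, so one $\delta$ serves for all those with $e=e'$. We then take $L$ large enough for those with $e>e'$. □

**Proof of Theorem 1:** Lemma 2 and Theorem 5 show that statement 1 implies statement 2, which clearly implies statement 3. Statement 3 gives $\mu(B_\epsilon(p))=O(\epsilon^d)$ at every $p\in M$, so it implies statement 1 by Theorem 3.

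Now draw the data from $p\in M$. Let $\hat p$ be the empirical distribution and $D$ the Kullback–Leibler divergence. Since $ND(\hat p\|p)=O_p(1)$, BIC is valid at $p$ exactly when
$$\log Z_N=-\frac d2\log N+O_p(1),\qquad\text{where } Z_N=\int e^{-ND(\hat p\|p')}d\mu(p').$$
Uniformly over $p'\in B_{N^{-1/2}}(p)$ we have $ND(\hat p\|p')=O_p(1)$. Hence
$$\log Z_N\ge\log\mu(B_{N^{-1/2}}(p))-O_p(1). \tag{9}$$
If statement 1 fails, then (9) and Theorem 3 show that statement 4 fails. If statement 2 holds, then (9) gives the required lower bound on $Z_N$. Pinsker's inequality gives the upper bound
$$Z_N\lesssim\int_\Delta e^{-N|\hat p-p'|^2/2}dp'\lesssim N^{-d/2}.\qquad\square$$

## 5 Computation of the codimension

We prove Lemma 4 by counting the multilinear forms that annihilate $\Lambda$. All sets below are constructible, and the empty set has infinite codimension.

The *level* $\operatorname{lev}(v)$ of a vector over $R$ is the least $\ell\ge0$ with $z^\ell v=0$. Let $F_n\cong R^{2^n}$ be the module of $n$-linear forms on $(R^2)^n$. For $T\in F_n$ put
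$$Z(T)=\{y\in V^{n-1}:T(\,\cdot\,,y)=0\},\qquad r(T)=\operatorname{codim}Z(T).$$
For $m=1$, this is a variant of the geometric rank of Kopparty, Moshkovitz and Zuiddam (2020). The connected group $GL_2(R)^n$ preserves both $\operatorname{lev}$ and $r$, and it acts transitively on $V^n$.

**Theorem 6** *For $n\ge1$, $r\ge0$ and $0\le\ell\le m$,*
$$\dim\{T\in F_n:\operatorname{lev}(T)\le\ell,\ r(T)\le r\}\le2^{n-1}r+\ell .$$

The coefficient $2^{n-1}$ is the source of the first inequality in (1). The proof is in the Appendix. It uses the following standard estimate.

**Lemma 7** *Let $P$ be a polynomial over $R$ of degree at most one in each variable, whose coefficient vector has level $\ell$. For $0\le w\le\ell$, the set $\{u:\operatorname{lev}P(u)\le w\}$ has codimension at least $\ell-w$.*

**Proof:** After factoring out $z^{m-\ell}$, the claim is as follows: if $P$ has a unit coefficient and $1\le j\le m$, then the condition $P(u)\equiv0\bmod z^j$ has codimension at least $j$. If only the constant coefficient is a unit, there are no solutions. Otherwise, after renumbering, $P=u_1A+B$, where $A$ and $B$ do not involve $u_1$ and $A$ has a unit coefficient. By induction on the number of variables, the set where $\min(\operatorname{ord}_zA,j)=i$ has codimension at least $i$. Over this set, $u_1$ is determined modulo $z^{j-i}$. □

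Call $T$ *singular at* $x\in V^n$ if, for every $i$, the linear form $T(x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots,x_n)$ vanishes. These forms make up a free module $S_x$ of rank $\nu$. To see this, move every $x_i$ to $(1,0)$. The condition then says that $n+1$ specified coefficients vanish.

**Lemma 8** *The set of nonzero $T\in S_x$ with $r(T)\le r$ has dimension at most $hr-1$.*

**Proof:** Let $T$ have level $\ell\ge1$. We first show that its singular points have codimension at least $\ell+1$ in $V^n$. Let $Z_i$ be the set where the $i$th linear form above vanishes. It has codimension at least $\ell$ by Lemma 7, and each of its components is invariant under changing $x_i$. A component of $\bigcap Z_i$ of codimension at most $\ell$ would be a component of every $Z_i$. It would be invariant under changing every argument, and would thus be all of $V^n$. This is impossible because $\ell\ge1$.

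Now let $\mathcal U$ be the set of forms of level $\ell$ with $r(T)\le r$, and let $\Gamma=GL_2(R)^n$. By the previous paragraph and transitivity, the fibers of the action map $\Gamma\times(\mathcal U\cap S_x)\to\mathcal U$ have dimension at most $\dim\Gamma-\ell-1$. Theorem 6 gives
$$\dim(\mathcal U\cap S_x)\le\dim\mathcal U-\ell-1\le hr-1.\qquad\square$$

**Proof of Lemma 4:** We may assume $W$ is nonempty. The vector $\bar y_0$ is primitive. So in any expression $\bar y_0=\sum\lambda_cz^{o_c}\bar y_c$, some coefficient $\lambda_cz^{o_c}$ is a unit. Replace $W$ by an irreducible locally closed piece of the same dimension and renumber the classes. We may then assume that on $W$,
$$\Lambda=\Lambda'+R\bar y_0=\Lambda'+R\bar y_1,\qquad\text{where }\Lambda'=\sum_{c\ge2}z^{o_c}R\bar y_c .$$
Thus $y_0$ and $y_1$ play symmetric roles.

Let $\Theta(y)\subseteq R^h$ be the image of the differential of $y\mapsto\bar y$. It is a submodule containing $\bar y$. After shrinking $W$, the numbers
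$$b_i=\dim\big(\Lambda+\Theta(y_i)\big)/\Lambda,\qquad i=0,1,$$
are constant. Let $W_i\subseteq\mathcal Y^k$ be the image of $W$ under projection to $(y_i,y_2,\dots,y_k)$.

A fiber of $W\to W_1$ lies in $\{y_0:\bar y_0\in\Lambda\}$ for a fixed $\Lambda$. Its tangent spaces therefore have codimension at least $b_0$. The same holds with the indices exchanged, so
$$\operatorname{codim}W\ge\operatorname{codim}W_1+b_0,\qquad\operatorname{codim}W\ge\operatorname{codim}W_0+b_1 .$$
Adding these shows that $\operatorname{codim}W\ge\operatorname{codim}W_i+b_i$ for at least one $i$. Fix this $i$ and put $b=b_i$. Choose a value $y$ of $y_i$ whose fiber $W'\subseteq\mathcal Y^{k-1}$ in $W_i$ has codimension at most $\operatorname{codim}W_i$. Then
$$\operatorname{codim}W\ge\operatorname{codim}W'+b. \tag{10}$$

Put $x=((1,0),y)$. For $(y_2,\dots,y_k)\in W'$, consider the forms
$$T\in S_x\quad\text{with}\quad y_c\in Z(z^{o_c}T)\ \text{ for }c=2,\dots,k. \tag{11}$$
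Regard the slices $T_0,T_1$ along the first argument as functionals on $R^h$. Then (11) says that $T_0$ annihilates $\Lambda+\Theta(y)$ and $T_1$ annihilates $\Lambda$. By the Smith normal form, the dimension of the annihilator of a submodule equals its codimension. So the forms (11) make up a vector space of dimension $(e-b)+e\ge1$.

The set of tuples $(T,y_2,\dots,y_k)$ of this kind with $T\ne0$ thus has dimension $\dim W'+2e-b$. Take a piece of that dimension on which every $r_c=r(z^{o_c}T)$ and every $\operatorname{lev}(z^{o_c}T)$ is constant. Let $\mathcal T\subseteq S_x$ be its projection. The fibers over $\mathcal T$ have codimension at least $\sum r_c$ in $\mathcal Y^{k-1}$, so
$$2e-b-\operatorname{codim}W'\le\dim\mathcal T-\sum_{c\ge2}r_c. \tag{12}$$

The kernel of multiplication by $z^{o_c}$ on $S_x$ has dimension at most $\nu o_c$. If $z^{o_c}\mathcal T=0$, then $o_c>0$ and $\dim\mathcal T\le\nu o_c$. Otherwise Lemma 8 gives $\dim\mathcal T\le\nu o_c+hr_c-1$. By (1), $\nu<\alpha(k-1)$ and $h\le k-1$. In both cases, therefore,
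$$\dim\mathcal T<(k-1)(\alpha o_c+r_c).$$
Averaging over $c=2,\dots,k$ gives $\dim\mathcal T<\sum_{c\ge2}(\alpha o_c+r_c)$. Together with (10) and (12), this proves the lemma. □

## 6 Discussion

For $n\ge2$ binary features and a prior of order $\alpha$, the least $k\ge2$ at which BIC is valid throughout the model is
$$1+\max\Big\{2^{n-1},\ \Big\lfloor\frac{2^n-n-1}{\alpha}\Big\rfloor+1\Big\}.$$
With five features, for example, the model has full dimension from 6 classes on and contains every positive distribution from 16 on. BIC is valid everywhere from 17 classes on when $\alpha=2$, and only from 28 on under a uniform prior.

The two inequalities in (1) differ in kind. The second can be met by changing the prior, since a larger $\alpha$ discourages empty classes. The first cannot be avoided by any positive continuous prior. It also excludes every model that places a restriction on the observable distribution. Hence, for the priors considered here, no unsaturated naive Bayes model with binary features and at least two classes has a locally bounded induced prior.

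Our results do not cover features with more than two values. If feature $i$ has $k_i$ values and $K=\prod k_i$, we conjecture that (1) should be replaced by
$$k>\max_i\,(K/k_i+k_i-2)\qquad\text{and}\qquad\alpha(k-1)>K-1-\sum_i(k_i-1).$$
The main missing step is an analogue of Theorem 6. Our proof of that theorem uses the fact that a binary feature contributes a single coordinate, so that the relevant tangent spaces are ideals of $R$.

## Appendix

Here we prove Theorem 6 by induction on $n$. A form in $n$ arguments is a line of forms in $n-1$ arguments, and we count such lines through pairs of their points. A similar device is used in estimates for the X-ray transform (Drury, 1983). By itself it would double the term $\ell$ at every step. We avoid this loss by using the fact that the second point lies in the tangent space at the first.

Call an irreducible variety in $R^a$ *modular* if its tangent space at a general point is an $R$-submodule. By generic smoothness, the closure of the image of a modular variety under a rational map with $R$-linear differential is modular. We also use the following consequence of integrating a constant vector field. If a fixed vector is tangent to a closed irreducible variety at all general points, then the variety is invariant under translation by that vector.

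Let $\mathcal I$ be the set of pairs $(T,y)$ such that $\operatorname{lev}(T)\le\ell$ and $y$ lies on a component of $Z(T)$ of codimension at most $r$. It is closed in $F_n\times V^{n-1}$, by semicontinuity of fiber dimension. Its projection to $F_n$ is the set in Theorem 6.

**Lemma 9** *Every irreducible component $X$ of $\mathcal I$ is modular. The general fiber of its projection to $F_n$ has codimension at most $r$ in $V^{n-1}$.*

**Proof:** Take a general point $\xi=(T,y)$ of $X$. It is a smooth point, it lies on no other component, and the projection has constant rank near it. Some component of $Z(T)$ through $y$ has codimension at most $r$. Its product with $\{T\}$ lies in $\mathcal I$, and hence in $X$. This proves the second claim.

Let $v$ be tangent to $X$ at $\xi$. By the constant rank theorem there is a holomorphic germ
$$\psi(\sigma,s)=(T(\sigma),y(\sigma,s))\in X,\qquad\psi(0,0)=\xi,\qquad\partial_\sigma\psi(0,0)=v,$$
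where $\sigma\in\mathbb C$ and $s\mapsto y(0,s)$ is a local parametrization of the fiber. Define
$$\tilde\psi(\sigma,s)=\sum_{j<m}\frac{z^j\sigma^j}{j!}\,\partial_\sigma^j\psi(0,s).$$
This is the substitution $\sigma\mapsto z\sigma$, which is an $R$-algebra homomorphism on $R$-valued germs. Therefore $\tilde\psi$ also satisfies the equations $z^\ell T=0$ and $T(\,\cdot\,,y)=0$. Its first component does not depend on $s$, and for small $\sigma$ its second component is still an immersion in $s$. So $\tilde\psi(\sigma,0)$ lies in $\mathcal I$, and hence in $X$. Its derivative at $\sigma=0$ is $zv$. □

**Proof of Theorem 6:** If $n=1$ or $\ell=0$, the set is $\{0\}$. Let $n\ge2$ and $\ell\ge1$. The module $F_{n-1}$ has rank $h$, and the induction hypothesis has coefficient $h/2$. Fix a component $X$ of $\mathcal I$, and let $\mathcal T$ be the closure of its projection. We must show that $\dim\mathcal T\le hr+\ell$. The group $GL_2(R)^n$ is connected and preserves $\mathcal I$, so it preserves $X$.

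*Step 1: contracting the last argument.* At a general point of $X$, the last vector of $y$ is a unit multiple of $(1,u)$ for some $u\in R$. Let $T_0,T_1\in F_{n-1}$ now denote the slices of $T$ along the last argument. Let $Q$ be the closure of the image of $X$ under $(T,y)\mapsto(T,u)$. Let $S$ be the closure of the image of $Q$ under
$$(T,u)\mapsto A=T_0+uT_1 .$$
Both $Q$ and $S$ are modular. The variety $S$ is invariant under $GL_2(R)^{n-1}$, and in particular under the units of $R$.

At a general point of $Q$, the tangent space to the fiber of $Q\to\mathcal T$ is an ideal $z^\rho R$ with $0\le\rho\le m$. Thus
$$\dim Q=\dim\mathcal T+m-\rho, \tag{13}$$
and $Q$ is invariant under translation of $u$ by $z^\rho R$. Translation of $u$ by $z^\ell R$ preserves every $Z(T)$ with $\operatorname{lev}(T)\le\ell$, so it preserves $X$. Hence $\rho\le\ell$.

By Lemma 9 and (13), a general fiber of $X\to Q$ has dimension at least $2m(n-1)-r-(m-\rho)$. It lies in the product of $Z(A)$ with the $m$-dimensional set of unit multiples of $(1,u)$. So a general $A\in S$ satisfies
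$$r(A)\le r':=r-\rho .$$

*Step 2: the dimension of $S$.* Let $\ell'$ be the level of a general element of $S$. Put $K_j=\{B\in F_{n-1}:\operatorname{lev}(B)\le j\}$. Let $w\le m$ be the largest integer such that the general tangent space of $S$ contains $K_w$. Since $S\subseteq K_{\ell'}$, we have $w\le\ell'$. We claim that
$$\dim S\le\tfrac h2\,r'+\ell'-w. \tag{14}$$

The variety $S$ is invariant under translation by $K_w$. So for general $A\in S$, a general $B\in K_w$ satisfies $r(A+B)\le r'$. Consequently the set
$$\{(B,y')\in K_w\times V^{n-2}:(A+B)(\,\cdot\,,y')=0\}$$
has codimension at most $r'$. The vectors in $y'$ are primitive, so the linear map $B\mapsto B(\,\cdot\,,y')$ has complex rank $2w$ on $K_w$. The displayed set therefore lies over $Z(z^wA)$, with nonempty fibers of codimension $2w$. It follows that $r(z^wA)\le r'-2w$.

Multiplication by $z^w$ has fibers of dimension at most $hw$, and $z^wA$ has level $\ell'-w$. The induction hypothesis gives
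$$\dim S-hw\le\tfrac h2(r'-2w)+\ell'-w,$$
which is (14).

*Step 3: a second point on the line.* Let $A\in S$ be general, with tangent space $L_A$. By the Smith normal form and the maximality of $w$, there is a functional $\phi:F_{n-1}\to R$ with primitive coefficient vector whose values on $L_A$ have level at most $w$. Define
$$H_A=\{A'\in S:\ \operatorname{lev}(A')=\ell',\ \ \operatorname{lev}\phi(A')\le w,\ \ \operatorname{lev}(A'-A)\le\ell-\rho\}.$$

For general $(T,u)\in Q$, the form $A'=A+z^\rho T_1$ belongs to $H_A$. It is the image of the general point $(T,u+z^\rho)$ of $Q$, so it lies in $S$ and has level $\ell'$. Both lines $\mathbb CA$ and $A+\mathbb Cz^\rho T_1$ lie in $S$, so $A'\in L_A$. The last condition holds because $\operatorname{lev}(T_1)\le\ell$ and $\rho\le\ell$.

We claim that
$$\dim H_A\le\dim S-(\ell'-w)-(\ell'-\ell+\rho). \tag{15}$$
Let $\Gamma=R^\times\times GL_2(R)^{n-1}$. Fix any $A''\in S$ of level $\ell'$, and consider the pairs $(\lambda,g)\in\Gamma$ with $\lambda gA''\in H_A$.

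The function $g\mapsto\phi(gA'')$ has degree at most one in each matrix entry. Its coefficients are all the products of a coefficient of $\phi$ and a coefficient of $A''$, so its coefficient vector has level $\ell'$. By Lemma 7, the condition $\operatorname{lev}\phi(gA'')\le w$ confines $g$ to a set of codimension at least $\ell'-w$.

For fixed $g$, any two admissible scalars satisfy $\operatorname{lev}((\lambda-\lambda')gA'')\le\ell-\rho$. This confines $\lambda$ to a set of codimension at least $\ell'-\ell+\rho$.

The set of all triples $(\lambda,g,A'')$ with $\lambda gA''\in H_A$ is isomorphic to $\Gamma\times H_A$. Projecting it to $A''\in S$ and using these two codimension bounds gives (15).

*Step 4: conclusion.* The triple $(u,A,A')$ determines $z^\rho T_1$, and $T_0=A-uT_1$. So the map $(T,u)\mapsto(u,A,A')$ has fibers of dimension at most $h\rho$. By (13) and (15),
$$\dim\mathcal T+m-\rho\le h\rho+m+2\dim S-(\ell'-w)-(\ell'-\ell+\rho).$$
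Substituting (14), we obtain
$$\dim\mathcal T\le h(\rho+r')+\ell-w\le hr+\ell.\qquad\square$$
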